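# The Communication Price of an Unknown Kernel in Distributed and Asynchronous Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed kernel bandit algorithms let $N$ clients attain $\tilde O(\sqrt T)$ regret with communication polylogarithmic in the horizon $T$, provided the kernel is known and has polylogarithmic information gain. We ask what remains possible when the kernel is only known to belong to a list of $M$ candidates. We construct $M\le T$ Gaussian kernels in dimension $O(\log T)$ that differ only in their rank-one bandwidth matrices. With two arms per round, independent noise and $T^{\Omega(1)}\le N\le\sqrt T$, regret $\tilde O(\sqrt T)$ takes $\tilde O(N)$ bits if the right kernel is known, and $\tilde\Theta(\min\{NM,T\})$ bits if it is not. For this list we determine the regret–communication trade-off up to logarithmic factors, and find that asynchrony can cost a factor of nearly $\sqrt N$ in regret. The matching algorithm applies to any list of bounded kernels on a finite domain, with guarantees polynomial in the information gain and the number of arms per round. It is not computationally efficient.

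## 1 Introduction

Kernelized contextual bandits model repeated decisions whose rewards depend non-linearly on the available options. When many clients face the same reward function, pooling their observations reduces the total regret from order $\sqrt{NT}$ to order $\sqrt T$. The aim of distributed bandit learning is to obtain this gain without transferring the observations themselves.

Li et al. (2023) studied this problem when only the currently active client may contact the server. Their Async-KernelUCB has a stated regret of $\tilde O(\gamma_T\sqrt T+N\gamma_T)$ and transfers $\tilde O(N^2\gamma_T^3)$ scalars, where $\gamma_T$ is the maximum information gain. This matches the earlier synchronous guarantee of Li et al. (2022), and they ask how much communication is necessary for $\sqrt T$ regret. Their theory takes the kernel as given, whereas their experiments choose the Gaussian bandwidth by grid search. A grid of three values is harmless. A grid over bandwidth matrices, or over one length scale per feature, can be exponentially large in the dimension.

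For a centralized learner with few arms per round, choosing among $M$ kernels costs only logarithmic factors in $M$. One might hope for the same in communication. In this paper, we show that this fails. Write
$$B_\star=\min\{NM,T\}.$$
Up to logarithmic factors, this is the cheaper of two obvious costs: sharing statistics for every kernel, and uploading all raw data. Consider the Gaussian list of Section 5, with two arms per round, independent noise, $N\le\sqrt T$ and $8\le M\le T$. With a budget of $1\le B\le NM/8$ bits, its minimax asynchronous regret is
$$\tilde\Theta\left(\min\left\{\sqrt{NT},\ \ \sqrt T+\frac{NT}{B}+\sqrt{\frac{TB_\star}{B}}\right\}\right).\tag{1}$$
Once $B\ge NM\,\mathrm{polylog}(T)$, it is $\tilde\Theta(\sqrt T)$. Three consequences stand out.

- **Nearly linear communication can be necessary.** If $M\ge T/N$ and $N=T^{\Omega(1)}$, regret $\tilde O(\sqrt T)$ needs $\tilde\Omega(T)$ bits, although every kernel in the list has $\gamma_T=O(\log^2T)$.
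- **There is a sharp threshold.** If $M\le\sqrt{T/N}$, then $NM/8$ bits leave the regret at $\Omega(\sqrt{NT})$, the rate without communication. A polylogarithmic factor more gives $\tilde O(\sqrt T)$.
- **Asynchrony has a price.** For $B\ge N\,\mathrm{polylog}(T)$, the synchronous minimax regret is (1) without the term $NT/B$.

## 2 Related Works

For known kernels, Li et al. (2022; 2023) communicate Nyström-embedded statistics using event triggers. They build on the linear bandit protocols of Wang et al. (2019), Li & Wang (2022) and He et al. (2022). With a fixed arm set, Pavlovic et al. (2024) need only $\tilde O(\gamma_T)$ scalars per client. The lower bounds we know for a shared reward function are $\Omega(N)$ messages (Wang et al., 2019; He et al., 2022), $\Omega(dN)$ bits (Amani et al., 2023), and order $d\log T$ bits (Salgia & Zhao, 2023). None is polynomial in $T$ at logarithmic dimension.

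Unknown kernel hyperparameters have been studied for a single learner (Berkenkamp et al., 2019). The logarithmic centralized cost of a long list follows from the reduction of Foster & Rakhlin (2020) to online regression. We use their inverse-gap weighting, which originates with Abe & Long (1999). We also use the halving algorithm (Littlestone, 1988), which Balcan et al. (2012) applied to distributed learning. Our upload trigger and its counting argument follow He et al. (2022) and Li et al. (2023). The new algorithmic step is a way to compare kernels for which the server holds different subsets of the data.

The information argument in Theorem 5.2 adapts lower bounds for finding one biased coordinate in distributed data (Shamir, 2014; Braverman et al., 2016; Dagan & Shamir, 2018). Parities are a familiar hard class for communication-limited learning (Steinhardt et al., 2016). We realize this difficulty with Gaussian bandwidths and apply it to the decisions of clients that also hold their own data. That argument does not capture asynchrony, which needs the separate Theorem 5.1.

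## 3 Preliminaries

### 3.1 Problem Formulation

There are $N\le\sqrt T$ clients, a server, and a known horizon $T\ge2$. Arms belong to a known finite set $\mathcal X$, and each is named by $\bar d=\max\{1,\lceil\log_2|\mathcal X|\rceil\}$ bits. In round $t$, client $i_t$ receives $\mathcal A_t\subseteq\mathcal X$ with $1\le|\mathcal A_t|\le K\le T$. It selects $\mathbf x_t\in\mathcal A_t$ and observes $y_t=f^\star(\mathbf x_t)+\eta_t$. The sequence $(i_t,\mathcal A_t)$ is fixed in advance. The noises are independent, centered and 1-sub-Gaussian.

**Kernelized Reward Function** The learners know kernels $k_1,\dots,k_M$ with $k_m(\mathbf x,\mathbf x)\le1$. The function $f^\star$ has RKHS norm at most one for an unknown member of the list. Let $\gamma_T\ge1$ bound $\frac12\ln\det(\mathbf I+\mathbf K)$ for every listed kernel and every kernel matrix $\mathbf K$ of $T$ points of $\mathcal X$, with repetitions allowed.

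The finite known domain, the bound $K$ and the independence of the noise are restrictions that Li et al. (2023) do not impose.

**Regret and Communication Cost** The regret is $R_T=\mathbb E\sum_t[\max_{\mathbf x\in\mathcal A_t}f^\star(\mathbf x)-f^\star(\mathbf x_t)]$. Messages are nonempty bit strings between a client and the server, and $C_T$ is their expected total length. We count bits because an exact real number can encode arbitrarily many.

In an *asynchronous* protocol, only the active client may open an exchange, after receiving its reward. In a *synchronous* protocol, the server may also open exchanges with any clients between rounds. An exchange may contain any number of messages. Our lower bounds allow shared randomness and a global clock, while our algorithm uses neither. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

### 3.2 Nyström Approximation

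Since the domain is known, we fix one Nyström embedding per kernel before learning starts. Set
$$p=\lceil3\gamma_T\rceil,\qquad H=\ln M+(p+4)\ln(2T+1).$$

**Lemma 3.1** (Finite model class). *There are maps $z_m:\mathcal X\to(T^{-1}\mathbb Z)^p$ with $\|z_m(\mathbf x)\|\le1$ such that the following holds. Let $\mathcal F$ consist of all pairs $(m,\theta)$ with $\theta\in(T^{-1}\mathbb Z)^p$ and $\|\theta\|\le1$, viewed as functions $\theta^\top z_m$. Then $|\mathcal F|\le M(2T+1)^p$, and some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-f^\star\|_\infty\le4\sqrt{p/T}$.*

## 4 Methodology

### 4.1 Algorithm

Each client restarts under a new identity after every $\lceil T/N\rceil$ of its own rounds. From now on, the algorithm and its analysis treat these identities as clients. There are at most $2N$ of them.

Learning proceeds in epochs. The server keeps a set $\mathcal V\subseteq\mathcal F$, initially $\mathcal F$. Each epoch has a *baseline* $g$, which is the pointwise median of $O(\bar d)$ members of $\mathcal V$. These are chosen so that, at every $\mathbf x$, at least a third of $\mathcal V$ has $f(\mathbf x)\ge g(\mathbf x)$ and at least a third has $f(\mathbf x)\le g(\mathbf x)$ (Lemma A.2).

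A client *joins* an epoch by downloading its index and baseline and discarding its old data. It then becomes a *reporter* for that epoch, independently with probability $q\in[1/N,1]$.

**Arm Selection** Fix a maximizer of $g$ over $\mathcal A_t$ by a deterministic rule. Let $\Delta_t(\mathbf x)=\max_{\mathcal A_t}g-g(\mathbf x)$. Every other arm receives the probability $\rho_t(\mathbf x)$ that is the unique power of two with
$$\frac1{2K+\mu\Delta_t(\mathbf x)}\le\rho_t(\mathbf x)<\frac2{2K+\mu\Delta_t(\mathbf x)},\qquad \mu=\frac1H\sqrt{\frac{KTq}{\ln T}}.\tag{2}$$
The maximizer receives the remaining probability, which is at least $1/K$. The client rounds its reward to the integer $\bar y_t=\lfloor y_t+U_t\rfloor$, where $U_t$ is uniform on $[0,1)$. This rounding is unbiased.

**Scores and Embedded Statistics** For a set $\mathcal D$ of rounds played with baseline $g$, define
$$\langle u,u'\rangle_{\mathcal D}=\sum_{t\in\mathcal D}\sum_{\mathbf x}\rho_t(\mathbf x)u(\mathbf x)u'(\mathbf x),$$
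$$G_{\mathcal D}(f)=2\sum_{t\in\mathcal D}(\bar y_t-g(\mathbf x_t))(f-g)(\mathbf x_t)-\|f-g\|_{\mathcal D}^2.$$
The score $G_{\mathcal D}(f)$ estimates how much $f$ improves on $g$ in squared loss. Append the baseline to each embedding, $\zeta_m=(z_m,g)$, and put
$$\mathbf A_m(\mathcal D)=\sum_{t\in\mathcal D}\sum_{\mathbf x}\rho_t(\mathbf x)\zeta_m(\mathbf x)\zeta_m(\mathbf x)^\top,\qquad \mathbf b_m(\mathcal D)=\sum_{t\in\mathcal D}(\bar y_t-g(\mathbf x_t))\zeta_m(\mathbf x_t).$$
For $f=(m,\theta)$ and $\mathbf w=(\theta,-1)$, we have $\|f-g\|^2_{\mathcal D}=\mathbf w^\top\mathbf A_m\mathbf w$ and $G_{\mathcal D}(f)=2\mathbf w^\top\mathbf b_m-\mathbf w^\top\mathbf A_m\mathbf w$.

**Event-triggered Communication** The algorithm uses one of two formats throughout.

In the *raw format*, a reporter uploads $(\mathcal A_t,\mathbf x_t,\bar y_t)$ after each round.

In the *embedded format*, the kernels are handled separately. Let $\mathcal D_m$ be the rounds uploaded for kernel $m$ in this epoch, and let $\mathbf V_m=\mathbf I+\mathbf A_m(\mathcal D_m)$. A reporter keeps a copy $\mathbf V_m'$, initially $\mathbf I$, and the matrix $\Delta\mathbf A_m$ of its rounds not yet uploaded for $m$. It uploads its pending statistics for $m$, and then refreshes $\mathbf V'_m$, when
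$$\operatorname{tr}\big((\mathbf V_m')^{-1}\Delta\mathbf A_m\big)>D,\qquad D=\frac{\delta^2}{Q},\quad Q=4Nq+3\ln T,\quad\delta=\frac1{1400}.\tag{3}$$

Optionally, each client also *polls* the server after every $n_0$ of its own rounds.

**Tests and Model Update** A *test* consists of a set of rounds $\mathcal D$ and subsets $\mathcal D_m\subseteq\mathcal D$. It scores $f=(m,\theta)$ by $G(f)=G_{\mathcal D_m}(f)$. There are two kinds.

- In the *server test*, $\mathcal D$ contains all reporters' rounds in the epoch, and $\mathcal D_m$ contains those uploaded for $m$.
- In a client's *local test*, $\mathcal D$ and all $\mathcal D_m$ equal the set of its own rounds in the epoch.

A test *fires* if $G^{\max}=\max_{f\in\mathcal F}G(f)$ is at least $\tau=1000\xi$. Here $\xi=(C_0+18)H$, and $C_0$ is the absolute constant in Lemma A.3. To *close* the epoch using that test, the server sets
$$\mathcal V\leftarrow\{f\in\mathcal V:G(f)\ge0.98\,G^{\max}\}\tag{4}$$
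and opens a new epoch. If this set is empty, it keeps the old $\mathcal V$.

**Algorithm 1** Async-KernelHalving, round $t$

1. If this is the client's first round, it plays any arm, joins the current epoch and ends the round.
2. It draws $\mathbf x_t\sim\rho_t$ and records $\bar y_t$.
3. If its local test fires, an upload is due or a poll is due, it sends its epoch index. Otherwise the round ends.
4. If its epoch is already closed, it joins the current epoch and ends the round.
5. If its local test fired, it sends all its data from this epoch, either raw or as statistics for all $M$ kernels. The server closes the epoch using that test.
6. Otherwise it makes all uploads that are due. The server closes the epoch if the server test fires.
7. If the epoch was closed, the client joins the new one.

### 4.2 Analysis of Score Accuracy and Number of Epochs

Call a round *fresh* if its client holds the open epoch, and *stale* if it holds a closed one. The *error* of a round is $e_t=\|f^\star-g\|^2_{\{t\}}\le4$, where $g$ is the baseline used. Set $W=48\tau\ln(T)/q$.

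**Lemma 4.1** (Number and error of epochs). *With probability $1-O(T^{-2})$, there are at most $6H+1$ epochs, and the fresh rounds of each have total error at most $W+4$.*

*Proof Sketch of Lemma 4.1.* The server holds different data for different kernels and cannot request the missing rounds from inactive clients. Squared losses on these datasets are not comparable. Improvements over the baseline are comparable, because (3) only lets a reporter withhold rounds on which $f-g$ is relatively small. For a test, write $E=\|f^\star-g\|^2_{\mathcal D}$ and $a(f)=\|f-f^\star\|^2_{\mathcal D}$.

**Lemma 4.2** (Score accuracy). *Condition on the history up to the opening of an epoch. With probability at least $1-2T^{-3}$, every test up to its closing satisfies*
$$|G(f)-(E-a(f))|\le0.005\,(E+a(f))+(C_0+1)H\qquad\text{for all }f\in\mathcal F.\tag{5}$$

**Lemma 4.3** (Progress). *A test satisfying (5) fires if $E\ge2\tau$. If it fires and $f^\circ\in\mathcal V$, then (4) retains $f^\circ$ and removes at least a sixth of $\mathcal V$.*

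If the error is concentrated on a few clients, one of their local tests fires. If it is spread out, the reporters see enough of it for the server test to fire. Full proofs are in Appendix B. $\square$

### 4.3 Analysis of Regret and Communication Cost

**Theorem 4.4.** *Under the assumptions of Section 3.1, let $U=NMH^4$ for the embedded format and $U=TK\bar dH$ for the raw format.*

*(a) With the embedded format, $q=1$ and no polling,*
$$R_T=\tilde O(H\sqrt{KT}),\qquad C_T=\tilde O(NMH^4+N\bar dH^2).$$

*(b) With either format, $q\in[1/N,1]$ and polling period $n_0\ge1$,*
$$R_T=\tilde O\big(H\sqrt{KT/q}+HNn_0\big),\qquad C_T=\tilde O\big(qU+T/n_0+N\bar dH^2\big).$$

*(c) In the synchronous model, replace polling by a broadcast of each new baseline. Then (b) holds without the two terms involving $n_0$.*

The regret depends on $M$ only through $\ln M$. Taking $M=1$ in (a) gives communication linear in $N$ for a known kernel.

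## 5 Lower Bounds

### 5.1 A List of Gaussian Kernels

Let $T\ge16$ and $M=2^s$ with $8\le M\le T$. Take $\mathcal X=\{0,1\}^{2s+1}$, with basis vectors $\mathbf e_0$ and $\mathbf e_{j,c}$ for $j\in[s]$ and $c\in\{0,1\}$. For $v\in\{0,1\}^s$, define
$$\mathbf u_v=\mathbf e_0+\sum_{j=1}^s\mathbf e_{j,v_j},\qquad k_v(\mathbf x,\mathbf x')=\exp\big(-(\mathbf x-\mathbf x')^\top\mathbf u_v\mathbf u_v^\top(\mathbf x-\mathbf x')\big).$$
The projection $\mathbf u_v^\top\mathbf x$ takes the values $0,\dots,s+1$. Each kernel therefore has rank at most $s+2$, and we may take $\gamma_T=\frac{s+2}2\ln(1+T)$.

The matrix $(e^{-(i-j)^2})_{i,j}$ has off-diagonal row sums below $4/5$, so its eigenvalues exceed $1/5$. Consequently,
$$f(\mathbf x)=\psi(\mathbf u_v^\top\mathbf x)\quad\Longrightarrow\quad\|f\|_{k_v}^2\le5\sum_{j=0}^{s+1}\psi(j)^2.\tag{6}$$
Both synthetic reward functions of Li et al. (2023) have this single-index form, and one of them is a cosine, as in our proof of Theorem 5.2.

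### 5.2 Results

Fix this list, $K=2$ and $N\le\sqrt T$. Let $\mathcal R_{\rm async}(B)$ and $\mathcal R_{\rm sync}(B)$ be the minimax regrets over protocols of each type that have $C_T\le B$ on every instance. The hard instances use standard Gaussian noise, and $c>0$ denotes an absolute constant.

**Theorem 5.1.** *For $1\le B\le NM/8$,*
$$\mathcal R_{\rm async}(B)\ge c\min\{\sqrt{NT},\ NT/B\}.$$

**Theorem 5.2.** *For every $B\ge1$,*
$$\mathcal R_{\rm async}(B)\ge\mathcal R_{\rm sync}(B)\ge c\sqrt T+\frac c{\ln T}\min\left\{\sqrt{NT},\ \sqrt{TB_\star/B}\right\}.$$

The first theorem measures the cost of finding out that another client has made a discovery. The second measures the cost of making the discovery when no client has enough evidence alone. Together they match Theorem 4.4.

**Corollary 5.3.** *For this list, there is an absolute constant $C$ such that:*

1. *For $1\le B\le NM/8$, $\mathcal R_{\rm async}(B)$ is given by (1).*
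2. *For $B\ge NM\ln^CT$, $\mathcal R_{\rm async}(B)=\tilde\Theta(\sqrt T)$.*
3. *For $B\ge N\ln^CT$, $\mathcal R_{\rm sync}(B)=\tilde\Theta\big(\min\{\sqrt{NT},\sqrt T+\sqrt{TB_\star/B}\}\big)$.*

*If also $N=T^{\Omega(1)}$, then $\tilde\Theta(\min\{NM,T\})$ bits are necessary and sufficient for regret $\tilde O(\sqrt T)$ in either model.*

Appendix D.4 extends Theorem 5.2 to diagonal bandwidth matrices with a fixed number of relevant features, in higher dimension.

## Conclusions

On the Gaussian list above, not knowing the kernel changes the centralized regret by only logarithmic factors, but can raise the communication from $\tilde O(N)$ to $\tilde\Theta(T)$ bits. The polylogarithmic communication of Async-KernelUCB therefore cannot, in general, be extended to a bandwidth matrix that is learned online.

Our bounds match when the information gain and the description length of an arm are polylogarithmic. We have not determined the optimal powers of these quantities or of $K$. It also remains open which structured lists allow cheaper communication than their length suggests.

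## A Technical Lemmas

*Proof of Lemma 3.1.* If $p>T$, the zero embedding works, since $|f^\star|\le1$. Otherwise fix a kernel and set $r=\lfloor T/p\rfloor$. Repeatedly add to a dictionary any point whose feature vector has squared distance more than $2/r$ from the span of those already chosen.

Suppose this yields $p$ points, with kernel matrix $\mathbf K$. Repeating each point $r$ times gives information gain $\frac12\ln\det(\mathbf I+r\mathbf K)>\frac p2\ln2>\gamma_T$, a contradiction. So the process stops earlier, with every feature vector within $\sqrt{2/r}\le2\sqrt{p/T}$ of the span.

Express the projections of the feature vectors in an orthonormal basis of the span, padded with zeros to length $p$. Do the same for $f^\star$ under the true kernel. Round all coordinates toward zero to multiples of $1/T$. Norms remain at most one, and inner products change by at most $2\sqrt p/T$. $\square$

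**Lemma A.1** (Inverse-gap weighting; cf. Foster & Rakhlin, 2020). *The conditional expected regret of a round played by (2) is at most $5K/\mu+\mu e_t/2$.*

*Proof.* Let $\mathbf x^\star$ be optimal and put $u=f^\star-g$. The expected regret equals
$$\big[u(\mathbf x^\star)-\Delta_t(\mathbf x^\star)\big]+\sum_{\mathbf x}\rho_t(\mathbf x)\Delta_t(\mathbf x)-\sum_{\mathbf x}\rho_t(\mathbf x)u(\mathbf x).$$
The lower bound in (2) holds for every arm, including the maximizer of $g$. Hence
$$u(\mathbf x^\star)\le\frac\mu4\rho_t(\mathbf x^\star)u(\mathbf x^\star)^2+\frac1{\mu\rho_t(\mathbf x^\star)}\le\frac{\mu e_t}4+\frac{2K}\mu+\Delta_t(\mathbf x^\star).$$
The second term is at most $2K/\mu$. The third is at most $\sqrt{e_t}\le\mu e_t/4+1/\mu$. $\square$

**Lemma A.2.** *Every nonempty $\mathcal V\subseteq\mathcal F$ has a baseline as in Section 4.1, described by $O(\bar dH)$ bits.*

*Proof.* Draw an odd number $r\ge13(\bar d+1)$ of independent uniform members of $\mathcal V$. Call $f$ high at $\mathbf x$ if fewer than a third of the members $f'$ have $f'(\mathbf x)\ge f(\mathbf x)$. Fewer than a third of the members are high. The sample median is high only if at least half the sample is, which has probability at most $e^{-r/18}$ by Hoeffding's inequality. The low side is symmetric, and $2\cdot2^{\bar d}e^{-r/18}<1$. Each member is named by $O(H)$ bits. $\square$

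**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. Fix $g$, $f\in\mathcal F$ and a set $\mathcal D$ of rounds played independently by (2). With probability at least $1-2e^{-H}$,*
$$\Big|G_{\mathcal D}(f)-\big(2\langle f^\star-g,f-g\rangle_{\mathcal D}-\|f-g\|^2_{\mathcal D}\big)\Big|\le\delta\|f-g\|_{\mathcal D}^2+C_0H.$$

*Proof.* Put $Y_t=\bar y_t-g(\mathbf x_t)$ and $X_t=Y_t\,(f-g)(\mathbf x_t)$. Then $\mathbb EX_t=\langle f^\star-g,f-g\rangle_{\{t\}}$. Since $|Y_t|\le3+|\eta_t|$, we have $\mathbb E[Y_t^2e^{|Y_t|}\mid\mathbf x_t]\le C$ for an absolute constant $C$. Using $|f-g|\le2$ and $e^x\le1+x+x^2e^{|x|}$, we obtain, for $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda(X_t-\mathbb EX_t)}\le\exp\big(C\lambda^2\|f-g\|^2_{\{t\}}\big).$$
For $0<\lambda\le1/2$, Chernoff's method gives $|\sum_t(X_t-\mathbb EX_t)|\le C\lambda\|f-g\|^2_{\mathcal D}+H/\lambda$ with the stated probability. Take $\lambda=\min\{1/2,\delta/(2C)\}$ and $C_0=2/\lambda$. $\square$

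**Lemma A.4.** *In an epoch with $r$ reporters, trigger (3) causes $O((r+1/D)\,p\ln T)$ uploads per kernel.*

*Proof.* We have $1\le\det\mathbf V_m\le(1+2T)^{p+1}$. Group the uploads by the value of $\lfloor\log_2\det\mathbf V_m\rfloor$ just after each one. There are $O(p\ln T)$ groups.

Within a group, set aside each reporter's first upload. Just before any other upload, $\mathbf V_m'\preceq\mathbf V_m$ and $\det\mathbf V_m<2\det\mathbf V'_m$, so $\mathbf V_m\preceq2\mathbf V_m'$. That upload multiplies the determinant by at least $1+\operatorname{tr}(\mathbf V_m^{-1}\Delta\mathbf A_m)>1+D/2$. The product of these factors within a group is less than two, so there are $O(1/D)$ of them. $\square$

## B Proof of Lemmas in Section 4.2

**The Continued Run** Give each epoch its own independent copy of all reporter coins and of every round's arm randomness, noise and rounding variable. A round uses the copy of the epoch its client holds, and a client's first round uses an extra copy with index zero. The past determines which copy is used, so the law of the process is unchanged.

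Fix an epoch index and condition on all copies with smaller indices. This determines whether and when the epoch opens, and its baseline. It also determines when each client first communicates from that moment on, because until then the client receives nothing and uses only earlier copies.

The *continued run* is the run in which all firings in this epoch are ignored, so that the epoch never closes. It agrees with the real run up to the first firing. In the continued run, the rounds of the epoch, their distributions $\rho_t$ and their errors $e_t$ are deterministic. Trigger (3) depends on $\rho_t$ but not on the sampled arms or rewards. So once the reporter coins are also fixed, all datasets of all tests are deterministic.

*Proof of Lemma 4.2.* We prove the statement for all tests at the end of every round of the continued run. Since $\mathbb Ee^{r}\le e^{4Nq}$ for the number $r$ of reporters, $r\le Q$ except with probability $T^{-3}$. Fix such coins.

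For a given $f$, at most $2T$ datasets occur: in each round, the server's and the active client's. Lemma A.3 holds for all of them and all $f$, except with probability $4T|\mathcal F|e^{-H}\le T^{-3}$.

Fix a test and $f=(m,\theta)$, and put $\omega=\|f-g\|^2_{\mathcal D}$. We claim that
$$\|f-g\|^2_{\mathcal D\setminus\mathcal D_m}\le\delta^2(\omega+2).\tag{7}$$
The left side is zero for local tests and in the raw format. Otherwise, at the end of a round each reporter has $\Delta\mathbf A_m\preceq D\mathbf V_m'\preceq D\mathbf V_m$. Sum over at most $Q$ reporters and evaluate at $\mathbf w=(\theta,-1)$. Since $\mathbf w^\top\mathbf V_m\mathbf w\le2+\omega$, this proves (7).

On the full set $\mathcal D$,
$$2\langle f^\star-g,f-g\rangle_{\mathcal D}-\|f-g\|^2_{\mathcal D}=E-a(f).$$
By Cauchy–Schwarz and (7), replacing $\mathcal D$ by $\mathcal D_m$ changes the left side by at most
$$2\delta\sqrt{E(\omega+2)}+\delta^2(\omega+2)\le\delta E+2\delta(\omega+2).$$
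Lemma A.3 adds at most $\delta\omega+C_0H$. Since $\omega\le2E+2a(f)$, the total is at most $7\delta(E+a(f))+(C_0+1)H$, which is (5). $\square$

*Proof of Lemma 4.3.* Lemma 3.1 gives $a(f^\circ)\le16p\le16H$. Hence (5) implies
$$G(f^\circ)\ge0.995E-\xi,\qquad G(f)\le1.005E-0.995\,a(f)+\xi\quad\text{for all }f.$$
The first inequality shows that the test fires when $E\ge2\tau$.

If the test fires, the second inequality gives $1000\xi\le1.005E+\xi$. Thus $E>0$ and $\xi\le0.002E$, and
$$0.993E\le G(f^\circ)\le G^{\max}\le1.007E.$$
Since $0.993>0.98\cdot1.007$, the function $f^\circ$ survives. Every survivor satisfies $0.98\cdot0.993E\le1.007E-0.995\,a(f)$, so $a(f)\le E/20$.

At each $\mathbf x$, at least a third of $\mathcal V$ satisfies $|f(\mathbf x)-f^\star(\mathbf x)|\ge|g(\mathbf x)-f^\star(\mathbf x)|$. If more than five sixths of $\mathcal V$ survived, at least $|\mathcal V|/6$ survivors would satisfy this at each $\mathbf x$. Square and sum with the weights $\rho_t(\mathbf x)$, $t\in\mathcal D$. This gives
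$$\frac E6\le\frac1{|\mathcal V|}\sum_{f\text{ surviving}}a(f)\le\frac E{20},$$
a contradiction. $\square$

*Proof of Lemma 4.1.* Consider one continued run. If its total error reaches $W$, let $t_0$ be the first round at which it does. Let $E_i$ be client $i$'s error in the epoch up to $t_0$. These quantities do not depend on the reporter coins.

If some $E_i\ge2\tau$, that client's local test fires by $t_0$ whenever (5) holds. Otherwise, the reporters' total error is a sum of independent variables in $[0,2\tau]$ with mean at least $qW$. By Chernoff's bound, it is at least $qW/2\ge2\tau$ except with probability $e^{-qW/(16\tau)}=T^{-3}$. Then (5) gives $G^{\max}\ge\tau$ for the server test at $t_0$. Its scores change only at uploads, so it fired at an upload no later than $t_0$.

In both cases the real epoch closes by $t_0$, with fresh error at most $W+4$.

At most one epoch closes per round. A union bound over $T+1$ epochs, each failing with probability at most $3T^{-3}$, gives total failure probability $O(T^{-2})$. Outside this event, every closing retains $f^\circ$ and multiplies $|\mathcal V|$ by at most $5/6$. There are therefore at most $\ln|\mathcal F|/\ln(6/5)\le6H$ closings. $\square$

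## C Proof of Theorem 4.4 in Section 4.3

### C.1 Communication Cost

By Lemma 4.1 and the deterministic bound $T+1$, the expected number of epochs is $O(H)$. We bound the expected cost of an epoch conditionally on the earlier copies, which determine whether it opens.

Entries of $\zeta_m$ are multiples of $T^{-2}$. The probabilities in (2) have a common power-of-two denominator of size $O(K+\mu)=O(T)$. Thus every statistic can be sent exactly, using $O(\log(T+\sum_t|\bar y_t|))$ bits per entry. This has expectation $O(\log T)$, also conditionally on the reporter coins.

The costs of an epoch are as follows.

- At most $2N$ clients join, for $O(N\bar dH)$ bits. This includes the contacts that tell stale clients to join.
- In the embedded format, Lemma A.4 gives $\tilde O(MNqp)$ expected uploads. Each costs $\tilde O(p^2+\log M)$ bits, including the reply. At most one client sends all its statistics in step 5. Since $Nq\ge1$, the total is $\tilde O(qNMH^3)$.
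- In the raw format, reporters send at most $qT$ rounds in expectation. Step 5 sends at most $\lceil T/N\rceil\le2qT$ more. The total is $\tilde O(qTK\bar d)$.

Over the whole run there are at most $T/n_0$ polls, each adding $O(\log T)$ bits. Multiplying the epoch cost by $O(H)$ proves the three communication bounds.

### C.2 Cumulative Regret

We mark some rounds as exceptional and bound their regret by two. Marks are determined before the arm is drawn, so Lemma A.1 applies to the other rounds. Each client's first round is exceptional.

For (b), also mark all stale rounds. A client plays at most $n_0$ stale rounds per epoch, so the expected number of exceptional rounds is $O(HNn_0)$. For (c), there are no stale rounds. In both cases the unmarked rounds have expected total error $O(HW)$ by Lemma 4.1.

For (a), every client is a reporter. Let $m^\star$ be the kernel of $f^\circ$. Mark a stale round if (3) holds for $m^\star$ after adding that round, which can be checked before drawing the arm. The client then contacts the server and leaves its old epoch. So there is at most one such round per client and epoch, and $O(HN)$ in expectation.

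Let $\mathcal S$ be the unmarked stale rounds of an epoch, and let $\mathbf V_{m^\star}$ be the server's matrix when that epoch closed. Each client's rounds in $\mathcal S$ contribute a matrix at most $D\mathbf V_{m^\star}$, and there are at most $2N\le Q$ clients. On the event of Lemma 4.1,
$$\|f^\circ-g\|^2_{\mathcal S}\le\delta^2\big(2+2(W+4)+32p\big).$$
Therefore $\|f^\star-g\|^2_{\mathcal S}\le2\|f^\circ-g\|^2_{\mathcal S}+32p=O(W)$. The unmarked rounds again have expected total error $O(HW)$.

In all cases, Lemma A.1 bounds the regret of the unmarked rounds by
$$\frac{5KT}\mu+O(\mu HW)=O\left(H\sqrt{\frac{KT\ln T}q}\right).$$
Adding the exceptional rounds and using $N\le\sqrt T$ completes the proof. $\square$

## D Proof of Results in Section 5

For $0<h\le1/5$, let $f_v=\psi(\mathbf u_v^\top\cdot)$ with $\psi(0)=h$, $\psi(s+1)=2h$ and $\psi=0$ elsewhere. Define $f_\emptyset$ in the same way for an arbitrary fixed $v$, but with $\psi(s+1)=0$. By (6), all these functions have norm at most one.

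We use them only on the arms $\mathbf 0$ and $\mathbf u_{v'}$. Note that $1\le\mathbf u_v^\top\mathbf u_{v'}\le s$ for $v'\ne v$. So $\mathbf 0$ always has mean $h$, the arm $\mathbf u_v$ has mean $2h$ under $f_v$, and all remaining means are zero.

As a first application, offer $\{\mathbf 0,\mathbf u_v\}$ in every round, with $h=1/(5\sqrt T)$. The runs under $f_\emptyset$ and $f_v$ have KL divergence at most $2Th^2$, hence total variation at most $1/5$. Their optimal arms differ, so their regrets sum to at least $4Th/5$. This gives the standard lower bound $c\sqrt T$ for every protocol.

### D.1 Proof of Theorem 5.1

Set $J=\lceil8\max\{1,B/N\}\rceil\le M$ and $n=\lfloor T/(NJ)\rfloor$. Since $T/J\ge\frac19\min\{T,NT/B\}$, it suffices to prove a bound of order $\min\{\sqrt{NT},T/J\}$. If $n<4$, then $T/J<4N\le4\sqrt T$, and the bound $c\sqrt T$ suffices. Assume $n\ge4$.

Use $J$ phases, indexed by distinct vectors $v$. In phase $v$, each client plays $n$ rounds with candidate set $\{\mathbf 0,\mathbf u_v\}$. Any remaining rounds offer only $\mathbf 0$. Set
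$$h=\tfrac15\min\{1,\sqrt{J/n}\},\qquad r=\lfloor1/(16h^2)\rfloor.$$
Since $J\ge8$ and $n\ge4$, we have $r\le n/2$.

If the regret under $f_\emptyset$ is at least $NJ/(128h)$, we are done, because $NJ/h\ge5N\sqrt{Jn}$ and $Jn\ge T/(2N)$. Suppose it is smaller.

Let $\mathcal E_{iv}$ be the event that, during phase $v$, client $i$ opens no exchange and pulls $\mathbf u_v$ at most $r$ times. Under $f_\emptyset$, the expected number of pairs $(i,v)$ with an exchange is at most $B\le NJ/8$. A pair with more than $r$ pulls incurs regret above $1/(16h)$, so the expected number of these pairs is also at most $NJ/8$. Therefore
$$\frac1{NJ}\sum_{i,v}\mathbb P_\emptyset(\mathcal E_{iv})\ge\frac34.$$

Before phase $v$, the instances $f_\emptyset$ and $f_v$ generate the same law. During the phase, client $i$ receives no message until it opens an exchange. This is where asynchrony is used. Generate its rewards from each arm in advance. Then $\mathcal E_{iv}$ is determined by the earlier history, the protocol's coins, its rewards from $\mathbf 0$, and its first $r$ rewards from $\mathbf u_v$.

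Only the last $r$ variables change in law, and their KL divergence is $2rh^2\le1/8$. Pinsker's inequality gives $\mathbb P_v(\mathcal E_{iv})\ge\mathbb P_\emptyset(\mathcal E_{iv})-1/4$. So some $v$ has $\sum_i\mathbb P_v(\mathcal E_{iv})\ge N/2$. The regret under this $f_v$ is at least
$$\frac N2(n-r)h\ge\frac1{20}\min\{Nn,N\sqrt{Jn}\}\ge c\min\{T/J,\sqrt{NT}\}.\qquad\square$$

### D.2 Proof of Theorem 5.2

Given the bound $c\sqrt T$, it suffices to prove the second term and then halve $c$.

*The instance.* Let $L\ge4$ be the largest power of two not exceeding $\min\{M,T/N\}$. Let $\mathcal Z\subseteq\{0,1\}^s$ consist of the $L$ vectors supported on the first $\log_2L$ coordinates. Give every client $n=L\lfloor T/(NL)\rfloor\ge T/(2N)$ rounds, and ignore any later rounds.

Let $c^1,\dots,c^n$ run through $\mathcal Z$ equally often. A client's $j$-th round offers the two arms
$$\mathbf x(j,\sigma)=\sigma\mathbf e_0+\sum_{l=1}^sc^j_l\,\mathbf e_{l,1},\qquad\sigma\in\{0,1\}.$$
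For $v\in\mathcal Z$, use the reward function $\epsilon\cos(\pi\mathbf u_v^\top\mathbf x)$. Its value on these arms is $\epsilon(-1)^\sigma\chi_v(j)$, where $\chi_v(j)=(-1)^{v^\top c^j}$. The vectors $\chi_v/\sqrt n$ are orthonormal. Set
$$\kappa^2=c_1\min\left\{1,\frac L{B\ln T}\right\},\qquad A=4\sqrt{\ln T},\qquad\lambda=\frac\kappa A,\qquad\epsilon=\frac\lambda{\sqrt n},$$
where $c_1\le1/100$ is a small absolute constant. By (6) and $s\le\log_2T$, the reward functions have norm at most one.

By symmetry of the noise, we may give client $i$ an independent vector $Y_i\sim\mathcal N(\epsilon\chi_v,\mathbf I_n)$ and let arm $\mathbf x(j,\sigma)$ return $(-1)^\sigma Y_{ij}$. Call this law $P_v$. Let $P_\circ$ be the law for the zero reward function, on which the budget also holds. Under $P_\circ$, the variables $Z_{iv}=\chi_v^\top Y_i/\sqrt n$ are independent standard normals, and
$$\frac{dP_v}{dP_\circ}=\prod_ie^{\lambda(Z_{iv}-\lambda/2)}.$$

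*Bounded likelihood ratios.* Define $\varphi(z)=e^{\lambda(z-\lambda/2)}$ if $|z-\lambda/2|\le A$, and $\varphi(z)=1$ otherwise. The laws $\mathcal N(0,1)$ and $\mathcal N(\lambda,1)$ give this interval equal mass, so $\mathbb E_\circ\varphi(Z_{iv})=1$. Also $|\varphi-1|\le2\kappa\le1/5$.

Let $P_v'$ have density $\prod_i\varphi(Z_{iv})$ relative to $P_\circ$. The Gaussian tail bound gives
$$\mathrm{TV}(P_v,P_v')\le2Ne^{-(A-\lambda/2)^2/2}\le1/16.\tag{8}$$

*Information in the transcript.* Condition on all coins of the protocol. Let $\Pi$ list all messages with their rounds, senders and recipients. It has a prefix-free encoding whose length is $O(\ln T)$ times one plus the number of bits sent. Its entropy under $P_\circ$, averaged over the coins, is therefore $O(B\ln T)$.

Whether client $i$ sends exactly the messages listed in a given transcript, and is otherwise silent, depends only on $Y_i$. So the inputs producing that transcript form a product set, and under $P_\circ$ the $Y_i$ remain independent given $\Pi$. Put $\varphi_{jv}=\mathbb E_\circ[\varphi(Z_{jv})\mid\Pi]$. The likelihood ratio of $(\Pi,Y_i)$ under $P_v'$ relative to $P_\circ$ is then
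$$\varphi(Z_{iv})\prod_{j\ne i}\varphi_{jv}.$$
Each factor has mean one, and $-\ln x\le1-x+(x-1)^2$ for $x\ge1/2$. Since $\varphi$ has range of length at most $4\kappa$, Pinsker's inequality gives $\mathbb E_\circ(\varphi_{jv}-1)^2\le8\kappa^2I(Z_{jv};\Pi)$, with information measured under $P_\circ$. Hence
$$\mathrm{KL}\big(P_\circ^{\Pi,Y_i}\,\big\|\,P_v'^{\,\Pi,Y_i}\big)\le4\kappa^2+8\kappa^2\sum_jI(Z_{jv};\Pi).$$

The variables $Z_{jv}$ are independent, so $\sum_{j,v}I(Z_{jv};\Pi)$ is at most the entropy of $\Pi$. Averaged over $v$ and the coins, the divergence is at most $4\kappa^2+O(\kappa^2B\ln T/L)$. This is at most $1/128$ when $c_1$ is small enough. By Pinsker's inequality and (8), the laws of $(\text{coins},\Pi,Y_i)$ under $P_\circ$ and $P_v$ are within total variation $1/8$, on average over $v$.

*From information to regret.* Let $\sigma_{ij}$ be client $i$'s choices, and set
$$S_{iv}=\frac1n\sum_{j=1}^n(-1)^{\sigma_{ij}}\chi_v(j)\in[-1,1].$$
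This is a function of $(\text{coins},\Pi,Y_i)$. Bessel's inequality gives $\sum_vS_{iv}^2\le1$, so $\frac1L\sum_vS_{iv}\le L^{-1/2}\le1/2$ on every run. Consequently,
$$\frac1L\sum_v\mathbb E_vS_{iv}\le\frac12+2\cdot\frac18=\frac34.$$
Client $i$'s regret under $P_v$ is $\epsilon n(1-\mathbb E_vS_{iv})$. For some $v$, the total regret is therefore at least
$$\frac{Nn\epsilon}4=\frac{N\sqrt n\,\kappa}{4A}\ge\frac c{\ln T}\min\left\{\sqrt{NT},\sqrt{TNL/B}\right\}.$$
Finally, $NL\ge B_\star/2$. $\square$

### D.3 Proof of Corollary 5.3

The lower bounds follow by taking the largest of the bounds in Theorems 5.1 and 5.2.

For the upper bounds, $H$ and $\bar d$ are polylogarithmic in $T$. Part 2 is Theorem 4.4(a). Regret $\tilde O(\sqrt{NT})$ needs no communication: each of the at most $2N$ restarted clients simulates (a) privately, with one client and horizon $\lceil T/N\rceil$.

With the cheaper format, Theorem 4.4(b) uses at most $\Lambda(qB_\star+T/n_0+N)$ bits, for some $\Lambda=\mathrm{polylog}(T)$. Put $B'=B/(3\Lambda)$.

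If $B'<\max\{N,B_\star/N\}$, expression (1) is $\tilde\Theta(\sqrt{NT})$, and we use no communication. Otherwise take $q=\min\{1,B'/B_\star\}$ and $n_0=\lceil T/B'\rceil$. This meets the budget and gives regret
$$\tilde O\left(\sqrt T+\sqrt{TB_\star/B}+NT/B\right).$$
Using the better of this protocol and the one without communication proves part 1. Part 3 follows in the same way from Theorem 4.4(c), since its hypothesis ensures $B'\ge N$.

For the last assertion, necessity follows from Theorem 5.2. For sufficiency, use (a) when $NM\le T$. Otherwise use (b) with the raw format and $q=n_0=1$. $\square$

### D.4 Diagonal Bandwidth Matrices

Fix an integer $r$ and suppose $s=ra$. Split $v$ and $c^j$ into $r$ blocks of $a$ bits. Use the domain $\{0,1\}^d$ with $d=r2^a+1$, whose coordinates are $0$ and $(l,b)$ for $l\in[r]$ and $b\in\{0,1\}^a$. Let $\mathbf u_v=\mathbf e_0+\sum_l\mathbf e_{l,v_l}$, and give $k_v$ the bandwidth matrix $\operatorname{diag}(\mathbf u_v)$.

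Each kernel now depends on $r+1$ binary features and is strictly positive definite on them. Thus $\gamma_T=O_r(\ln T)$, and $\cos(\pi\mathbf u_v^\top\mathbf x)$ has norm $O_r(1)$.

Let $\mathbf x(j,\sigma)$ have entry $\sigma$ at coordinate $0$ and entry $b^\top c^j_l\bmod2$ at coordinate $(l,b)$. The rewards are again $\epsilon(-1)^\sigma\chi_v(j)$, so Appendix D.2 applies after reducing $c_1$ by a factor depending on $r$. The bound of order $\sqrt T$ follows as before, with $r$ in place of $s$ and $h$ reduced by such a factor. Theorem 5.2 therefore holds for this list of $M=((d-1)/r)^r\le T$ kernels, with $c$ depending on $r$.
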